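\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tn}{\widetilde{\nabla}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title{The Minimax Round Complexity of\\ Federated Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated zeroth-order optimization trains a shared model on devices that can evaluate their losses but cannot differentiate them. For smooth non-convex losses, the FedZO algorithm of Fang et al.\ reaches an $\epsilon$-stationary point in $\cO(\epsilon^{-4})$ communication rounds. Under the same assumptions, we determine the optimal number of rounds. If $M$ out of $N\ge2$ devices take part in a round and each evaluates $K$ function values, then for small $\epsilon$ and large dimension $d$ this number is of order
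\[
\frac{L\Delta}{\epsilon^2}+\frac{d}{MK}\Big(\frac{L\Delta\sigma}{\epsilon^3}+\frac{\sigma^2}{\epsilon^2}\Big)+\frac{1+d/K}{M}\Big(\frac{L\Delta\sqrt{n_*}}{\epsilon^2}+n_*\Big),\qquad n_*=\min\Big\{N,\,1+\frac{\sigma_h^2}{\epsilon^2}\Big\}.
\]
Here $L$, $\Delta$, $\sigma$, and $\sigma_h$ measure smoothness, initial gap, sample noise, and heterogeneity. The upper bound is attained, in every dimension, by a four-level variance-reduced algorithm. The lower bound covers all randomized algorithms, with exact function values, sample reuse, and unlimited messages, and it matches without logarithmic factors. It also shows that the known centralized query bounds $\cO(d\epsilon^{-3})$ and $\cO(d\sqrt N\epsilon^{-2})$ are optimal. The algorithm keeps its rate under over-the-air aggregation when the signal-to-noise ratio is at least $1+K/d$.
\end{abstract}

\section{Introduction}

In federated learning (FL), a server trains a model on data that stay on edge devices \cite{mcmahan}. Communication is usually the scarce resource, and only some of the devices can be reached at a time. In tasks such as black-box attacks and hyperparameter tuning, the devices have no gradients either, and must work with loss values alone.

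Fang et al.\ \cite{fedzo} proposed FedZO for this setting. Let $K$ be the number of loss values that a device computes in one round. With all $N$ devices participating, their main theorem bounds the expected squared gradient after $T$ rounds by $\cO(\sqrt{d/(NKT)})$. They extend it to partial participation and to aggregation by over-the-air computation (AirComp).

Since their assumptions make every sample loss smooth, variance reduction can be expected to improve the exponent $1/2$ to $2/3$. That observation does not say how far local computation can replace communication, what partial participation costs, or whether the dimension must multiply the other costs. This paper answers these questions.

\subsection{Main Contributions}

There are two difficulties. First, the error from sampling devices and the error from sampling data behave differently, since more local work reduces only the second. A single recursive estimator refreshes both at the same frequency, which is wasteful when $K>d$. Second, an exact function value can carry unlimited information, and a device may query one sample repeatedly to cancel its noise. A lower bound must withstand this while keeping every sample loss smooth. Our contributions are as follows.

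\begin{itemize}
\item We propose a nested zeroth-order algorithm, NestZO, and analyze it under the assumptions of \cite{fedzo} (Theorems \ref{th:sweep} and \ref{th:unif}). With full participation its rate is $\cO((d/(NKT))^{2/3}+1/T)$. With partial participation, the cost of sample noise decreases linearly in $MK$ for every $K$.
\item We prove a matching lower bound for all randomized algorithms (Theorem \ref{th:lower}). The two bounds agree in $d,N,M,K,L,\Delta,\sigma_g,\sigma_h$, and $\epsilon$ simultaneously. The proof also gives tight lower bounds for centralized stochastic and finite-sum problems with smooth samples (Corollary \ref{co:central}).
\item We show that AirComp preserves the rate under a condition on the signal-to-noise ratio (SNR) that does not involve the fraction of participating devices (Theorem \ref{th:air}).
\end{itemize}

\subsection{Related Works}

Zeroth-order stochastic gradient descent uses $\cO(d\epsilon^{-4})$ evaluations \cite{ghadimi}. For smooth samples, zeroth-order versions of SPIDER reduce this to $\cO(d\epsilon^{-3})$, or to $\cO(dN+d\sqrt N\epsilon^{-2})$ for a sum of $N$ functions \cite{spider,ji}. We do not claim these exponents as new upper bounds. Federated successors of FedZO address query efficiency \cite{fzoos}, message length \cite{decomfl}, and non-smooth constrained problems \cite{dang}.

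For first-order FL, Patel et al.\ \cite{patel} give variance-reduced algorithms and lower bounds that match or nearly match in most regimes. Further results for partial participation appear in \cite{tyurin,cheng}. Such methods can be run on finite-difference gradients when $K$ exceeds a multiple of $d$, and Table \ref{tab} shows what those of \cite{cheng} then give. NestZO is assembled from known estimators: the SVRG and SARAH corrections \cite{svrg,sarah}, nested reference points \cite{snvrg}, and random refresh times \cite{lsvrg,page}. Its new feature is a choice of levels that pays for device sampling and for data sampling separately.

Two recent lower bounds are closest to ours. Xia and Yuan \cite{xia} prove an $\Omega(d\epsilon^{-4})$ zeroth-order bound when only the expected loss is required to be smooth; see \cite{zhang} for a related bound on a ball. That rate cannot hold for smooth samples. The part of their work that applies here is a noiseless $\Omega(d\epsilon^{-2})$ bound. Peng, Tang, and Jia \cite{peng} prove an $\Omega(N+\sqrt N\epsilon^{-2})$ first-order bound for sums of smooth functions. It has no factor $d$, and it counts oracle calls, not rounds.

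Our construction uses ideas found in both papers. Separating a hidden chain from a second block of variables, and reducing exact values to linear measurements, appear in \cite{xia}. Spreading a hidden direction over $n$ components with correlation $n^{-1/2}$ is the idea of \cite{peng}. We also use the random chain of \cite{carmon}, a smooth selector of the current link as in \cite{arjevani}, and the dependency-graph description of parallel queries from \cite{woodworth}. What we add is a family of smooth components in which each exact value reveals one linear measurement of one Gaussian vector. This makes the factors $d$ and $\sqrt n$ multiply, and it controls all devices of a round at once.

\subsection{Organization}

Section \ref{sec:alg} describes the model and the algorithm. Section \ref{sec:conv} states the upper and lower bounds, Section \ref{sec:air} treats AirComp, and Section \ref{sec:end} concludes. Proofs are in the Appendix. The paper is theoretical and reports no simulations.

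\noindent\textbf{Notation:} $\|\cdot\|$ is the Euclidean or operator norm, $\bm e_l$ is the $l$-th coordinate vector, and $\bm I$ is the identity matrix. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

\section{Federated Zeroth-Order Optimization}\label{sec:alg}

\subsection{Problem Formulation}

A server and $N$ devices, starting from $\bm x^0=\bm 0$, consider
\begin{equation}
\min_{\bm x\in\R^d} f(\bm x)=\frac1N\sum_{i=1}^N f_i(\bm x),\qquad f_i(\bm x)=\E_{\xi\sim\mathcal D_i}F_i(\bm x,\xi).
\end{equation}
In each round the server selects at most $M\le N$ devices and sends them messages. A selected device $i$ computes at most $K\ge4$ values $F_i(\bm x,\xi)$ and then replies. It may choose its points adaptively, and each $\xi$ is either a fresh draw from $\mathcal D_i$ or an earlier draw. Devices do not communicate within a round. All decisions may be arbitrary measurable functions of the available information and a random seed.

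After $T$ rounds the server outputs a point $\hat{\bm x}$. We call it an \emph{$\epsilon$-solution} if $\E\|\nabla f(\hat{\bm x})\|^2\le\epsilon^2$. FedZO with $H$ local steps and batch sizes $b_1,b_2$ belongs to this model, with $K=Hb_1(b_2+1)$.

\subsection{Preliminaries on Gradient Estimators}

For $\mu>0$, let $\tn F(\bm x)=\mu^{-1}\sum_{l=1}^d\big(F(\bm x+\mu\bm e_l)-F(\bm x)\big)\bm e_l$. Given two points $\bm x$ and $\bm w$, put
\[
\bm D_i(\xi)=\tn F_i(\bm x,\xi)-\tn F_i(\bm w,\xi),\qquad \bm D_i=\E\bm D_i(\xi),\qquad \bm D=\frac1N\sum_i\bm D_i .
\]
We write $\bm w=\varnothing$ when the subtracted term is omitted. A \emph{probe} computes one coordinate of $\bm D_i(\xi)$ for a fresh $\xi$. It costs at most four evaluations, so a device can make $k=\lfloor K/4\rfloor$ probes per round. Let $\kappa=d/k\le8d/K$. We estimate $\bm D$ in one of two ways, with precision parameters $\alpha,\beta>0$.
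\begin{itemize}
\item \emph{Sampling:} Run $\lceil(\alpha+\kappa\beta)/M\rceil$ rounds, each with an independent uniform set of $M$ devices. Each device uploads the average of $k$ independent vectors $d\,[\bm D_i(\xi)]_l\,\bm e_l$, where $l$ is uniform in $\{1,\dots,d\}$. The server averages all uploads.
\item \emph{Sweeping:} Visit all devices in $\lceil N/M\rceil$ groups. Each device probes every coordinate $r=\lceil\beta/N\rceil$ times, which takes $\lceil r\kappa\rceil$ rounds. The server averages the $Nr$ probes of each coordinate.
\end{itemize}
Either result is denoted by $\mathrm{Est}(\bm x,\bm w;\alpha,\beta)$.

\subsection{NestZO Algorithm}

Algorithm \ref{alg} keeps a gradient estimate $\bm v^t$ at the model $\bm x^t$, and a second estimate $\bm h^t$ at a snapshot $\bm w^t$. Each iteration has a random level.
\begin{itemize}
\item Level 0 corrects the previous estimate using few devices.
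\item Level 1 discards the accumulated level-0 error by referring to the snapshot.
\item Level 2 does the same more accurately and moves the snapshot.
\item Level 3 estimates the gradient from scratch. Only this level pays for the full sample noise.
\end{itemize}
\emph{Version U} always uses sampling, so devices participate as in FedZO. \emph{Version S} uses sampling at level 0 and sweeping at the other levels.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{iteration count $I$, learning rate $\eta$, step size $\mu$, periods $1=q_0\le q_1\le q_2\le q_3$, rule for $\alpha_t,\beta_t$}
Set $\ell_0=3$ and draw i.i.d.\ levels $\ell_1,\dots,\ell_{I-1}\in\{0,1,2,3\}$ with $\Prob(\ell_t\ge j)=1/q_j$\;
The levels determine the number of rounds; redraw them until this number is at most twice its mean\;
\For{$t=0,\dots,I-1$}{
\lIf{$\ell_t=0$}{$\bm v^t=\bm v^{t-1}+\mathrm{Est}(\bm x^t,\bm x^{t-1};\alpha_t,\beta_t)$}
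\lIf{$\ell_t\in\{1,2\}$}{$\bm v^t=\bm h^{t-1}+\mathrm{Est}(\bm x^t,\bm w^{t-1};\alpha_t,\beta_t)$}
\lIf{$\ell_t=3$}{$\bm v^t=\mathrm{Est}(\bm x^t,\varnothing;\alpha_t,\beta_t)$}
Set $(\bm w^t,\bm h^t)=(\bm x^t,\bm v^t)$ if $\ell_t\ge2$, and $(\bm w^t,\bm h^t)=(\bm w^{t-1},\bm h^{t-1})$ otherwise\;
$\bm x^{t+1}=\bm x^t-\eta\bm v^t$\;
}
\KwOut{$\hat{\bm x}$ drawn uniformly from $\bm x^0,\dots,\bm x^{I-1}$}
\caption{NestZO Algorithm}\label{alg}
\end{algorithm}

\section{Convergence Analysis for NestZO}\label{sec:conv}

We use the four assumptions of \cite{fedzo}.

\begin{assump}\label{a1} $f(\bm x^0)-\inf f\le\Delta$. \end{assump}
\begin{assump}\label{a2} Every $F_i(\cdot,\xi)$, and hence every $f_i$ and $f$, has an $L$-Lipschitz gradient. \end{assump}
\begin{assump}\label{a3} For some $c_g\ge1$ and all $i,\bm x$, we have $\E\|\nabla F_i(\bm x,\xi)\|^2\le c_g\|\nabla f_i(\bm x)\|^2+\sigma_g^2$. \end{assump}
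\begin{assump}\label{a4} For some $c_h\ge0$ and all $i,\bm x$, we have $\|\nabla f_i(\bm x)-\nabla f(\bm x)\|^2\le c_h\|\nabla f(\bm x)\|^2+\sigma_h^2$. \end{assump}

Throughout, $\epsilon^2\le L\Delta$. Define
\[
\bar c=c_g(1+c_h),\quad \sigma^2=\sigma_g^2+(c_g-1)\sigma_h^2,\quad A=\frac{L\Delta}{\epsilon^2},\quad s=\frac\sigma\epsilon,\quad n_h=1+\frac{\sigma_h^2}{\epsilon^2},\quad n_*=\min\{N,n_h\},
\]
and
\begin{equation}\label{eq:T}
\cT(n)=A+\frac{d}{MK}\,(As+s^2)+\frac{1+d/K}{M}\,(A\sqrt n+n).
\end{equation}

Let $a=\sqrt N$ in Version S and $a=\sqrt{n_h}$ in Version U. The parameters of the algorithm are
\begin{equation}\label{eq:par}
I=\lceil20A\rceil,\quad \eta=\frac1{2L},\quad \mu=\frac{\epsilon}{2L\sqrt d},\quad q_1=a,\quad q_3=a+\min\{s,I\},\quad q_2=\sqrt{q_1q_3}.
\end{equation}
With $\Lambda=1000\,\bar c$ and $p=(a+s)^2/q_3\ge q_3$, the precisions are
\begin{equation}\label{eq:prec}
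\alpha_0=\Lambda(a^2+I),\quad \beta_0=\Lambda\big((a+s)^2+I\big),\qquad \alpha_t=\Lambda q_{\ell_t}a_t,\quad \beta_t=\Lambda q_{\ell_t}p\quad(t\ge1).
\end{equation}
Here $a_t=q_2$ if $\ell_1,\dots,\ell_{t-1}\le1$, and $a_t=a$ otherwise. The larger value applies while the snapshot is still the initial point, where the gradient may be large.

\subsection{Full and Scheduled Device Participation}

The first result covers $M=N$, and any $M$ when the server can choose the devices.

\begin{theorem}\label{th:sweep}
Under Assumptions \ref{a1}--\ref{a4}, Version S outputs an $\epsilon$-solution within $C\bar c\,\cT(N)$ rounds. If $c_g=1$, Assumption \ref{a4} can be dropped and $\bar c$ replaced by $1$.
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

\subsection{Partial Device Participation}

When the participants are sampled uniformly in every round, the bound does not depend on $N$.

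\begin{theorem}\label{th:unif}
Under Assumptions \ref{a1}--\ref{a4}, Version U outputs an $\epsilon$-solution within $C\bar c\,\cT(n_h)$ rounds.
\end{theorem}
\begin{proof} See Appendix \ref{app:upper}. \end{proof}

The better of the two versions thus needs $C\bar c\,\cT(n_*)$ rounds. For $M=N$ we have $(A\sqrt{n_*}+n_*)/M\le2A$, which gives the first claim below.

\begin{corollary}\label{co:rate}
Treat the constants in Assumptions \ref{a1}--\ref{a4} as fixed. With full participation, the better version needs $\cO\big(\epsilon^{-2}+\frac{d}{NK}\epsilon^{-3}\big)$ rounds. With uniform partial participation, Version U needs $\cO\big(\epsilon^{-2}+\frac{1+d/K}{M}\epsilon^{-3}\big)$ rounds.
\end{corollary}

\begin{remark}
With the best learning rates, the leading terms of \cite[Theorems 1 and 2]{fedzo} for $b_1b_2\le d$ are $\frac{d}{NK}\epsilon^{-4}$ and $\frac{1+d/K}{M}\epsilon^{-4}$ rounds, subject to a cap on the number of local steps. Corollary \ref{co:rate} removes a factor $\epsilon^{-1}$ from each and holds for every $K\ge4$.
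\end{remark}

\begin{table}[t]
\centering
\caption{Rounds for an $\epsilon$-solution, for fixed problem constants and $\epsilon\le\sigma_h/\sqrt N$.}\label{tab}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{lll}
\toprule
Result & Type & Rounds\\
\midrule
FedZO \cite{fedzo} & upper & $\frac{1+d/K}{M}\epsilon^{-4}$ (leading term)\\
FedAvg-M-VR \cite{cheng}$^{\dagger\ddagger}$ & upper & $\frac{d}{MK}\epsilon^{-3}+\frac NM\epsilon^{-2}$\\
SCAFFOLD-M-VR \cite{cheng}$^{\dagger}$ & upper & $\frac{\sqrt{d/K}}{M}\epsilon^{-3}+\big(1+\frac{\sqrt N}{M}\big)\epsilon^{-2}$\\
Noiseless bound of \cite{xia} & lower & $\frac{d}{MK}\epsilon^{-2}$\\
Theorems \ref{th:sweep} and \ref{th:lower} & upper and lower & $\frac{d}{MK}\epsilon^{-3}+\big(1+\frac{(1+d/K)\sqrt N}{M}\big)\epsilon^{-2}$\\
\bottomrule
\multicolumn{3}{l}{$^\dagger$First-order method run on finite differences; needs $K\ge Cd$ and $c_g=1$.}\\
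\multicolumn{3}{l}{$^\ddagger$Each full round is simulated by $\lceil N/M\rceil$ rounds.}
\end{tabular}
\end{table}

\subsection{Matching Lower Bound}

\begin{theorem}\label{th:lower}
There are universal constants $c,C>0$ with the following property. Let $N\ge2$, $c_g\ge1$, $c_h\ge0$, and
\begin{equation}\label{eq:regime}
\epsilon\le c\min\{\sqrt{L\Delta},\sigma_h\},\qquad d\ge CA\log\big(MK\,\cT(n_*)\big).
\end{equation}
If a $T$-round algorithm outputs an $\epsilon$-solution on every instance satisfying Assumptions \ref{a1}--\ref{a4}, then $T\ge c\,\cT(n_*)$. Hence, for bounded $c_g$ and $c_h$, the minimax number of rounds is $\Theta(\cT(n_*))$.
\end{theorem}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\begin{remark}
The first term of \eqref{eq:T} remains even with full participation and large $K$. The second is the cost of sample noise, and local work reduces it linearly. The third is the cost of heterogeneity, and local work stops reducing it at $K\approx d$. Some condition on $\sigma_h$ in \eqref{eq:regime} is necessary, since identical devices with large $K$ can finish in one round. The dimension condition has the same form as that of \cite{xia}.
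\end{remark}

\begin{corollary}\label{co:central}
Consider a single machine under Assumptions \ref{a1} and \ref{a2}. The minimax number of evaluations for an $\epsilon$-solution is $\Theta(Q_*)$, where
\begin{enumerate}
\item $Q_*=d(A+As+s^2)$ for stochastic problems with gradient variance at most $\sigma^2$;
\item $Q_*=d(A\sqrt N+N)$ for averages of $N$ functions, when the algorithm chooses which function to evaluate.
\end{enumerate}
Both statements hold for $A\ge C$ and $d\ge CA\log Q_*$.
\end{corollary}
\begin{proof} See Appendix \ref{app:lower}. \end{proof}

\section{AirComp-Assisted NestZO Algorithm}\label{sec:air}

Version U uses only the average of the uploads $\bm m_i$ in each round, so they can be aggregated over the air. We adopt the transceiver of \cite[Section IV]{fedzo}, with an error-free downlink and a uniform set of $M$ devices per round. The server then obtains $\frac1M\sum_i\bm m_i+\tilde{\bm n}$. Given the uploads and the past, the real part $\tilde{\bm n}$ of the noise satisfies
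\begin{equation}\label{eq:air}
\E\tilde{\bm n}=\bm 0,\qquad \E\|\tilde{\bm n}\|^2\le\frac{\max_i\|\bm m_i\|^2}{M^2\gamma},
\end{equation}
where $\gamma$ is the minimum receive SNR.

\begin{theorem}\label{th:air}
Assume \eqref{eq:air}, and replace $\kappa$ by $\kappa+(1+\kappa)/\gamma$ in the number of sampling rounds. Then Theorem \ref{th:unif} holds with $d/K$ replaced by $d/K+(1+d/K)/\gamma$ in \eqref{eq:T}. In particular, the order of the bound is unchanged if $\gamma\ge1+K/d$.
\end{theorem}
\begin{proof} See Appendix \ref{app:air}. \end{proof}

For $K\le d$, a constant SNR is therefore enough. The corresponding condition for FedZO is $\gamma\ge NH/(8M)$ \cite[Corollary 3]{fedzo}.

\section{Conclusion}\label{sec:end}

We determined the minimax round complexity of federated zeroth-order optimization under the assumptions of FedZO, and gave an algorithm that attains it. The lower bound leaves open the cases excluded by \eqref{eq:regime}, namely small dimension and nearly identical devices. We also did not determine the best dependence on $c_g$ and $c_h$, or the exact complexity when $N<n_h$ and the server cannot choose the participants.

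\appendix

Theorems \ref{th:sweep}, \ref{th:unif}, and \ref{th:air} rest on Lemmas \ref{le:est} and \ref{le:err}, which control one estimate and the accumulated error. Theorem \ref{th:lower} rests on Lemmas \ref{le:geo} and \ref{le:info}, which describe the hard functions and what queries reveal about them. The lemmas are proved in Appendix \ref{app:lemmas}.

\subsection{Proof of Theorems \ref{th:sweep} and \ref{th:unif}}\label{app:upper}

For fixed $\bm x$ and $\bm w$, define
\[
\cS=\frac1N\sum_i\E\|\bm D_i(\xi)\|^2,\qquad \cH=\frac1N\sum_i\|\bm D_i-\bm D\|^2,\qquad \cV=\frac1N\sum_i\E\|\bm D_i(\xi)-\bm D_i\|^2 .
\]

\begin{lemma}\label{le:est}
Both estimators have mean $\bm D$. The mean squared error is at most $\cH/\alpha+\cS/\beta$ for sampling, and at most $\cV/\beta$ for sweeping. Each takes at most $1+4(\alpha+\kappa\beta)/M$ rounds, provided $\alpha,\beta\ge N$ in the case of sweeping.
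\end{lemma}

We first analyze the algorithm without the redrawing step, so that the levels are i.i.d. With sums over $0\le t<I$, let
\[
\mathsf G=\sum_t\E\|\nabla f(\bm x^t)\|^2,\qquad \mathsf X=L^2\sum_t\E\|\bm x^{t+1}-\bm x^t\|^2,\qquad \mathsf E=\sum_t\E\|\bm v^t-\tn f(\bm x^t)\|^2 .
\]

\begin{lemma}\label{le:err}
In both versions, $1000\,\mathsf E\le40\,\mathsf G+40\,\mathsf X+45I\epsilon^2$.
\end{lemma}

\emph{Accuracy.} Every function $F$ with an $L$-Lipschitz gradient satisfies
\begin{equation}\label{eq:bias}
\|\tn F-\nabla F\|\le\sqrt d\,L\mu/2=\epsilon/4 .
\end{equation}
The descent inequality with $\eta=1/(2L)$ gives
\[
\|\nabla f(\bm x^t)\|^2+2L^2\|\bm x^{t+1}-\bm x^t\|^2\le4L\big(f(\bm x^t)-f(\bm x^{t+1})\big)+\|\bm v^t-\nabla f(\bm x^t)\|^2 .
\]
Summing and using \eqref{eq:bias}, we get $\mathsf G+2\mathsf X\le4L\Delta+2\mathsf E+I\epsilon^2/8$. Since $4L\Delta\le0.2I\epsilon^2$, Lemma \ref{le:err} yields $0.92\,\mathsf G\le0.415I\epsilon^2$. Thus $\E\|\nabla f(\hat{\bm x})\|^2=\mathsf G/I\le\epsilon^2/2$.

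\emph{Rounds.} Every sweep has $\alpha_t,\beta_t\ge a^2=N$, so Lemma \ref{le:est} applies. For $t\ge1$, the level $\ell_t$ is independent of $a_t$, and $\E q_{\ell_t}\le4$. Also $\sum_{t\ge1}\Prob(\ell_1,\dots,\ell_{t-1}\le1)\le q_2$, so
\[
\sum_{t=1}^{I-1}\E a_t\le Ia+q_2^2\le2Ia+a^2 .
\]
If $s\le I$ then $p=a+s$, and otherwise $q_3\ge I$. In both cases $Ip\le I(a+s)+(a+s)^2$. The expected number of rounds is therefore at most
\begin{equation}\label{eq:rounds}
I+\frac{C\Lambda}{M}\Big(Ia+a^2+\kappa I(a+s)+\kappa(a+s)^2\Big)\le C\bar c\,\cT(a^2).
\end{equation}

By Markov's inequality, the redrawing step conditions on an event of probability at least $1/2$. It at most doubles $\E\|\nabla f(\hat{\bm x})\|^2$, and it makes twice \eqref{eq:rounds} a deterministic bound on the rounds. For the last claim of Theorem \ref{th:sweep}, the proof of Lemma \ref{le:err} for Version S uses Assumption \ref{a4} only in a term multiplied by $c_g-1$. \qed

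\subsection{Proof of Theorem \ref{th:lower} and Corollary \ref{co:central}}\label{app:lower}

\subsubsection{The hard functions}
Let $m=\lfloor(d-2)/2\rfloor$. We split the variable into $\bm x\in\R^m$, $\bm y\in\R^m$, and at least two spare coordinates. Fix integers $n\ge1$ and $1\le J\le m/2$. Draw a uniformly random orthonormal system $\bm u_1,\dots,\bm u_J$ in $\R^m$. Independently, draw i.i.d.\ vectors $\bm g_{j,i}\sim\mathcal N(\bm 0,\bm I/m)$ for $j\le J$ and $i\le n$. Put
\[
z_j=\langle\bm u_j,\bm x\rangle,\qquad \bm c_j=n^{-1/2}\sum_{i=1}^n\bm g_{j,i}.
\]
The draw is \emph{regular} if all $\bm g_{j,i}$ and $\bm c_j$ have norm at most $2$.

Fix a $C^\infty$ function $\theta$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $\theta'>0$ on $(0,1)$. Define
\[
\chi(t)=1-\theta(t-1),\qquad \phi(t)=C_\phi\,\theta\Big(\frac{t+2}5\Big),\qquad \psi(t)=C_\psi\,\theta\Big(\frac{t-1}3\Big),\qquad P(\bm y)=\chi\Big(\frac{\|\bm y\|}{R_0}\Big)\bm y .
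\]
Here $C_\phi$ is chosen so that $\phi'\ge3$ on $[-1,2]$, and $R_0=3+4\|\chi'\|_\infty$. Let $R=C_R\sqrt J$. The universal constants $C_\psi$ and $C_R$ are fixed in the proof of Lemma \ref{le:geo}. With $\vartheta_0=\pi/2$ and $\vartheta_l=\frac\pi2\theta(z_l-2)$, define the weights
\[
\omega_j=\sin^2\vartheta_{j-1}\prod_{l=j}^J\cos^2\vartheta_l,\qquad 1\le j\le J .
\]
The \emph{chain family} is
\begin{align*}
B&=\tfrac12\|\bm x\|^2+\tfrac12\|\bm y\|^2-\chi(\|\bm x\|/R)\sum_{j=1}^J\Big[\psi(z_j)+\omega_j\,\chi(8\|\bm y-\bm c_j\|)\,\phi(z_j)\Big],\\
S_i&=\chi(\|\bm x\|/R)\sum_{j=1}^J\omega_j\langle\bm g_{j,i},P(\bm y)\rangle .
\end{align*}
The weights select the current link $j$, and the average of the $S_i$ pulls $\bm y$ toward $\bm c_j$. Only near $\bm c_j$ does $B$ reveal the direction $\bm u_j$ that leads to the next link.

We also use the \emph{quadratic family}, in which $J=1$, $B=\frac12\|\bm y\|^2$, and $S_i=\langle\bm g_{1,i},\bm y\rangle$. In both families we set
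\[
\Phi_{i,\nu}=B-\nu\sqrt n\,S_i\quad(0\le\nu\le2),\qquad \Phi=\frac1n\sum_{i=1}^n\Phi_{i,1}.
\]

\begin{lemma}\label{le:geo}
There is a universal $C_0\ge6$ such that every regular member of the chain family satisfies:
\begin{enumerate}
\item $\|\nabla^2\Phi_{i,\nu}\|\le C_0\sqrt n$ and $\|\nabla\Phi_{i,\nu}-\nabla\Phi\|\le C_0\sqrt n$ everywhere;
\item $\Phi(\bm 0)-\inf\Phi\le C_0J$;
\item $\|\nabla\Phi\|\ge1/8$ at every point with $\|\bm x\|\ge R$ or $z_J\le1$.
\end{enumerate}
\end{lemma}

For a regular member of the quadratic family, it is immediate that $\|\nabla^2\Phi_{i,\nu}\|\le1$, that $\|\nabla\Phi_{i,\nu}-\nabla\Phi\|\le6\sqrt n$, and that $\Phi(\bm 0)-\inf\Phi\le2$.

A \emph{query} is a tuple $(i,\nu,\bm x,\bm y)$, and its answer is $\Phi_{i,\nu}(\bm x,\bm y)$. A \emph{staged strategy} makes a sequence of $Q$ queries, divided in advance into at most $J$ consecutive stages. Each position in the sequence has a fixed set of earlier positions in its own stage, called its \emph{view}. We require the following.
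\begin{itemize}
\item A view contains the views of its members.
\item Each query is a measurable function of an independent seed, the answers in earlier stages, and the answers in its view.
\item If $k_i$ denotes the number of queries with index $i$ in a view, then, whatever the answers,
\begin{equation}\label{eq:budget}
\sum_{i=1}^n\min\{k_i,m\}\le\tfrac34nm .
\end{equation}
\end{itemize}

\begin{lemma}\label{le:info}
Suppose $m\ge CJ\log(2QJn)$. For every staged strategy and either family, there is a regular member on which the last query satisfies $\|\nabla\Phi\|\ge1/8$ with probability at least $1/2$ over the seed.
\end{lemma}

\subsubsection{Scaling}
Given $n$, let $J=\lfloor A/(256C_0^2\sqrt n)\rfloor$. If $J\ge1$, use the chain family and put $\rho=16C_0\sqrt n\,\epsilon/L$. Otherwise use the quadratic family, with $J=1$ and $\rho=16\epsilon/L$. Define $\bar\Phi_{i,\nu}=16\epsilon\rho\,\Phi_{i,\nu}(\cdot/\rho)$, and define $\bar\Phi$ likewise. By \eqref{eq:regime} we may assume $A\ge512$. For a regular draw, each $\bar\Phi_{i,\nu}$ then has an $L$-Lipschitz gradient, $\bar\Phi(\bm 0)-\inf\bar\Phi\le\Delta$, and
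\begin{equation}\label{eq:scaled}
\|\nabla\bar\Phi_{i,\nu}-\nabla\bar\Phi\|\le16C_0\sqrt n\,\epsilon,\qquad c\,(1+A/\sqrt n)\le J\le A .
\end{equation}

Consider a $T$-round algorithm that always outputs an $\epsilon$-solution. We may assume $T\le\cT(n_*)$. Pad each round to exactly $M$ devices and $K$ evaluations per device, and regard the output as one more query. Thus $Q=MKT+1$. Every $n$ used below is at most $MK\cT(n_*)$, and so is $J$. Hence \eqref{eq:regime} implies the hypothesis of Lemma \ref{le:info}.

The instances below have $f=\bar\Phi$. If the algorithm acted on them as a staged strategy, Lemma \ref{le:info} would give an instance with $\E\|\nabla f(\hat{\bm x})\|^2\ge\frac12(2\epsilon)^2>\epsilon^2$, a contradiction.

\subsubsection{The cost of sample noise}
Take $n=\max\{1,\lfloor s^2/(256C_0^2)\rfloor\}$, so that $n\ge c(1+s^2)$. On every device, let $\xi$ be uniform in $\{1,\dots,n\}$. Let $F_i(\cdot,\xi)$ be $\bar\Phi_{\xi,1}$ plus the linear function of two spare coordinates with gradient
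\[
\sigma_h\big(\cos(2\pi i/N),\ \sin(2\pi i/N)\big).
\]
These linear functions sum to zero. Hence $f=\bar\Phi$ and $\|\nabla f_i-\nabla f\|=\sigma_h$, so Assumption \ref{a4} holds. The gradient variance is zero if $n=1$, and at most $\sigma^2$ by \eqref{eq:scaled} otherwise. Since $\|\nabla f_i\|\ge\sigma_h$,
\[
\E\|\nabla F_i\|^2\le\|\nabla f_i\|^2+(c_g-1)\sigma_h^2+\sigma_g^2\le c_g\|\nabla f_i\|^2+\sigma_g^2,
\]
which is Assumption \ref{a3}.

Include all draws of $\xi$ in the seed. The linear functions are known, so each evaluation amounts to one query. List the queries round by round and device by device. Cut the list into stages of $\lfloor3nm/4\rfloor+1$ queries, and let each view consist of all earlier queries of the stage. Then \eqref{eq:budget} holds. If $MKT\le3Jnm/4$, there are at most $J$ stages, which is impossible. By \eqref{eq:scaled},
\begin{equation}\label{eq:lb1}
MKT>\tfrac34Jnm\ge c\,d(A\sqrt n+n)\ge c\,d(A+As+s^2).
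\end{equation}

\subsubsection{The cost of heterogeneity}
Let $n$ be an integer with $2\le n\le\min\{N,\sigma_h^2/(16C_0\epsilon)^2\}$. By \eqref{eq:regime}, $n=2$ is allowed, and the largest allowed value is at least $cn_*$. Put $r=\lfloor N/n\rfloor$ and $\nu=N/(nr)\in[1,2]$. For each $i\le n$, give the noiseless loss $\bar\Phi_{i,\nu}$ to $r$ devices. Give $\bar\Phi_{1,0}$ to the remaining devices. The average is $\bar\Phi$, Assumption \ref{a3} is trivial, and Assumption \ref{a4} follows from \eqref{eq:scaled}.

Let $\tau=\lfloor nm/(4M\min\{K,m\})\rfloor$, and let each stage consist of $\tau+1$ rounds. The output forms round $T+1$. The view of a query consists of the earlier rounds of its stage and the earlier queries of the same device in the current round. All queries of one device have the same index. Therefore
\[
\sum_i\min\{k_i,m\}\le\tau M\min\{K,m\}+m\le\tfrac14nm+\tfrac12nm,
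\]
and \eqref{eq:budget} holds. If $T<J(\tau+1)$, there are at most $J$ stages, which is impossible. Hence
\begin{equation}\label{eq:lb2}
T\ge J\max\Big\{1,\frac{nm}{4M\min\{K,m\}}\Big\}.
\end{equation}
For $n=2$, this gives $T\ge cA$. For the largest allowed $n$, it gives $T\ge c\,(1+d/K)(A\sqrt{n_*}+n_*)/M$. Together with \eqref{eq:lb1}, these bounds prove Theorem \ref{th:lower}. \qed

\subsubsection{Proof of Corollary \ref{co:central}}
The upper bounds, known from \cite{spider,ji}, also follow from Theorem \ref{th:sweep} with $M=1$, $K=4$, and $c_g=1$. For the first lower bound, repeat the proof of \eqref{eq:lb1} without the linear functions, with the number of evaluations in place of $MKT$. For the second, do the same with $n=N$ and the functions $\bar\Phi_{i,1}$. This is allowed because a staged strategy may choose its indices. \qed

\subsection{Proof of Theorem \ref{th:air}}\label{app:air}

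An upload satisfies $\E\|\bm m_i\|^2\le(1+\kappa)\E\|\bm D_i(\xi)\|^2$. Bounding the maximum in \eqref{eq:air} by the sum gives $\E\|\tilde{\bm n}\|^2\le(1+\kappa)\cS/(M\gamma)$. The noise is conditionally centered, so this quantity adds to the one-round variance \eqref{eq:one} below. Lemma \ref{le:est} thus holds for sampling with $\kappa$ replaced by $\kappa+(1+\kappa)/\gamma$. The rest of the proof of Theorem \ref{th:unif} uses the estimator only through that lemma. \qed

\subsection{Proof of Lemmas}\label{app:lemmas}

\subsubsection{Proof of Lemma \ref{le:est}}
The vector $d[\bm D_i(\xi)]_l\bm e_l$ has mean $\bm D_i$ and second moment $d\,\E\|\bm D_i(\xi)\|^2$. An upload therefore has mean $\bm D_i$ and variance at most $\kappa\E\|\bm D_i(\xi)\|^2$. The average of the $\bm D_i$ over a uniform set of $M$ devices has mean $\bm D$ and variance at most $\cH/M$. By the law of total variance, the average of one round has variance at most
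\begin{equation}\label{eq:one}
(\cH+\kappa\cS)/M .
\end{equation}
Averaging over the rounds gives at most $(\cH+\kappa\cS)/(\alpha+\kappa\beta)\le\cH/\alpha+\cS/\beta$.

In a sweep all probes are independent and unbiased. Summing the variances of the coordinates gives $\cV/(Nr)\le\cV/\beta$. The number of rounds is $\lceil N/M\rceil\lceil r\kappa\rceil\le(2N/M)(1+2\kappa\beta/N)\le4(\alpha+\kappa\beta)/M$. \qed

\subsubsection{Proof of Lemma \ref{le:err}}
Write $G(\bm x)=\|\nabla f(\bm x)\|^2$, $\lambda=1000$, and $b=q_2/q_1=q_3/q_2\ge1$.

\emph{Step 1: one estimate.} Let $\cS^0,\cH^0,\cV^0$ be defined with $\nabla$ in place of $\tn$. By \eqref{eq:bias}, this replacement moves each $\bm D_i(\xi)$ by at most $\epsilon/2$. So each of $\cS,\cH,\cV$ is at most twice its counterpart plus $\epsilon^2/2$. Also $\cH,\cV\le\cS$.

For $\bm w\ne\varnothing$, Assumptions \ref{a2} and \ref{a4} give
\[
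\cS^0\le L^2\|\bm x-\bm w\|^2,\qquad \cH^0\le2c_h\big(G(\bm x)+G(\bm w)\big)+4\sigma_h^2 .
\]
For $\bm w=\varnothing$, we use $\frac1N\sum_i\|\nabla f_i\|^2\le(1+c_h)G+\sigma_h^2$ and $\cV^0\le\frac{c_g-1}N\sum_i\|\nabla f_i\|^2+\sigma_g^2$ to get
\[
\cH^0\le c_hG(\bm x)+\sigma_h^2,\qquad \cV^0\le\bar cG(\bm x)+\sigma^2,\qquad \cS^0\le\bar cG(\bm x)+\sigma^2+\sigma_h^2 .
\]
In Version U, $\sigma_h^2+\epsilon^2=a^2\epsilon^2$. In Version S, only $\cV$ matters at levels $1$ to $3$. In both versions, Lemma \ref{le:est} thus bounds the mean squared error of $\mathrm{Est}(\bm x,\bm w;\alpha,\beta)$ by
\begin{align}
&\big(2L^2\|\bm x-\bm w\|^2+\epsilon^2\big)\big(\alpha^{-1}+\beta^{-1}\big)&&\text{at level }0,\label{eq:v0}\\
&\frac{4\bar c\,(G(\bm x)+G(\bm w))+8a^2\epsilon^2}{\alpha}+\frac{2L^2\|\bm x-\bm w\|^2+\epsilon^2}{\beta}&&\text{at levels }1,2,\label{eq:v1}\\
&\frac{2\bar cG(\bm x)+2a^2\epsilon^2}{\alpha}+\frac{2\bar cG(\bm x)+2(a+s)^2\epsilon^2}{\beta}&&\text{at level }3.\label{eq:v3}
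\end{align}

\emph{Step 2: error recursions.} We use the following fact. If $q\ge1$ and nonnegative sequences satisfy $y_t\le(1-1/q)y_{t-1}+r_t$, then
\begin{equation}\label{eq:rec}
\sum_{t=0}^{I-1}y_t\le Iy_0+q\sum_{t=1}^{I-1}r_t .
\end{equation}
Let $\cE_t=\E\|\bm v^t-\tn f(\bm x^t)\|^2$ and $\cE'_t=\E\|\bm h^t-\tn f(\bm w^t)\|^2$, so that $\cE'_0=\cE_0$. Let $V_{t,j}$ be the mean squared error of the call to $\mathrm{Est}$ if level $j$ is used at iteration $t$, averaged over the past. The level $\ell_t$ is independent of the past, and the call is conditionally unbiased. Hence, for $t\ge1$,
\begin{align*}
\cE'_t&\le(1-1/q_3)\cE'_{t-1}+V_{t,2}/q_2+V_{t,3}/q_3,\\
\cE_t&\le(1-1/a)\cE_{t-1}+V_{t,0}+\big(\cE'_{t-1}+V_{t,1}+V_{t,2}+V_{t,3}\big)/a .
\end{align*}
From now on, sums run over $1\le t<I$. Applying \eqref{eq:rec} to both recursions gives
\begin{equation}\label{eq:E}
\mathsf E\le2I\cE_0+\sum_t\big(aV_{t,0}+V_{t,1}+2bV_{t,2}+2V_{t,3}\big).
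\end{equation}

\emph{Step 3: the snapshot.} Let $Y_t=\E\|\bm x^t-\bm w^{t-1}\|^2$ and $Y_0=0$. Then $\E\|\bm x^t-\bm w^t\|^2=(1-1/q_2)Y_t$. Young's inequality with parameter $1/(2q_2)$ gives
\[
Y_{t+1}\le\Big(1-\frac1{2q_2}\Big)Y_t+3q_2\,\E\|\bm x^{t+1}-\bm x^t\|^2 .
\]
By \eqref{eq:rec}, $L^2\sum_tY_t\le6q_2^2\,\mathsf X$.

We next show that $\sum_t\E[G(\bm w^{t-1})/a_t]\le\mathsf G$. With probability $(1-1/q_2)^{t-1}$, the snapshot $\bm w^{t-1}$ is the one set at time $0$, and then $a_t=q_2$. These events contribute at most $G(\bm x^0)$ in total. For $1\le t'<t$, the snapshot is the one set at time $t'$ with probability $q_2^{-1}(1-1/q_2)^{t-1-t'}$. This event is independent of $\bm x^{t'}$. Summed over $t$, it contributes at most $\E G(\bm x^{t'})$, and the claim follows.

\emph{Step 4: summation.} At level $0$ we have $\alpha_t,\beta_t\ge\Lambda a$, so \eqref{eq:v0} gives
\[
\lambda\sum_taV_{t,0}\le4\mathsf X+2I\epsilon^2 .
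\]
At level $1$ we have $\alpha_t=\Lambda aa_t$ and $\beta_t\ge\Lambda q_2^2$. At level $2$ both are $b$ times larger. By \eqref{eq:v1} and Step 3, each of $\lambda\sum_tV_{t,1}$ and $\lambda\sum_tbV_{t,2}$ is at most
\[
\sum_t\Big(4\E G(\bm x^t)+4\E\frac{G(\bm w^{t-1})}{a_t}+\frac{2L^2Y_t}{q_2^2}+9\epsilon^2\Big)\le8\mathsf G+12\mathsf X+9I\epsilon^2 .
\]
At level $3$ we have $\alpha_t\ge\Lambda a^2$ and $\beta_t\ge\Lambda(a+s)^2$, and moreover $\alpha_0,\beta_0\ge\Lambda I$. By \eqref{eq:v3}, each of $\lambda\sum_tV_{t,3}$ and $\lambda I\cE_0$ is at most $4\mathsf G+4I\epsilon^2$. Substituting these bounds into \eqref{eq:E} proves the lemma. \qed

\subsubsection{Proof of Lemma \ref{le:geo}}
Dots denote derivatives along an arbitrary line traversed at unit speed. Since $\sum_l\dot z_l^2\le1$, the vector $\bm\vartheta=(\vartheta_1,\dots,\vartheta_J)$ satisfies $\|\dot{\bm\vartheta}\|,\|\ddot{\bm\vartheta}\|\le C$.

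\emph{The weights.} Consider the unit vector $\Psi=\bigotimes_{l=1}^J(\cos\vartheta_l,\sin\vartheta_l)$, indexed by $\{0,1\}^J$. The weight $\omega_j$ is the sum of its squared entries over the strings whose last $1$ is in position $j-1$; for $j=1$ this means the zero string. These sets of strings are disjoint.

Write $\partial_l$ for $\partial/\partial\vartheta_l$. The vectors $\Psi$, $\partial_l\Psi$, and $\partial_l\partial_{l'}\Psi$ with $l<l'$ are orthonormal, and $\partial_l^2\Psi=-\Psi$. Hence $\|\dot\Psi\|=\|\dot{\bm\vartheta}\|$ and $\|\ddot\Psi\|^2\le\|\ddot{\bm\vartheta}\|^2+3\|\dot{\bm\vartheta}\|^4$. By the Cauchy--Schwarz inequality,
\[
\sum_j\omega_j\le1,\qquad \sum_j|\dot\omega_j|\le2\|\dot\Psi\|\le C,\qquad \sum_j|\ddot\omega_j|\le2\|\dot\Psi\|^2+2\|\ddot\Psi\|\le C .
\]
Consequently, if functions $h_j$ have values, gradients, and Hessians bounded by a universal constant, so does $\sum_j\omega_jh_j$. For a regular draw this applies to the sum in $S_i$, and to
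\[
W=\sum_j\omega_j\Big[\langle\bm c_j,P(\bm y)\rangle+\chi(8\|\bm y-\bm c_j\|)\phi(z_j)\Big]
\]
and each of its two parts. Let $C_W$ be a universal bound on $\|\nabla W\|$. Fix $C_\psi$ so that $\psi'\ge C_W+4$ on $[2,3]$.

\emph{Claims 1 and 2.} With $Z=\sum_j\psi(z_j)+W$, we have
\[
\Phi=\tfrac12\|\bm x\|^2+\tfrac12\|\bm y\|^2-\chi(\|\bm x\|/R)\,Z .
\]
Here $|Z|\le CJ$, $\|\nabla Z\|\le C\sqrt J$, and $\|\nabla^2Z\|\le C$. The first bound gives claim 2.

The cutoff $\chi(\|\bm x\|/R)$ has gradient at most $C/R$ and Hessian at most $C/R^2$. For every $R\ge\sqrt J$, its product with $Z$ therefore has Hessian at most $C$ and gradient at most $C'\sqrt J$, where $C'$ does not depend on $R$. Fix $C_R=C'+1$. The same product rule bounds $\nabla^2B$, $\nabla S_i$, $\nabla^2S_i$, and $\nabla(B-\Phi)$ by universal constants. Since $\Phi_{i,\nu}-\Phi=(B-\Phi)-\nu\sqrt nS_i$, claim 1 follows.

\emph{Claim 3.} If $\|\bm x\|\ge R$, then $\|\nabla_{\bm x}\Phi\|\ge R-C'\sqrt J\ge1$. Suppose now that $\|\bm x\|<R$ and $z_J\le1$, so that the cutoff equals $1$ nearby. If some $z_l$ lies in $[2,3]$, then
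\[
\langle\bm u_l,\nabla_{\bm x}\Phi\rangle\le3-\psi'(z_l)+C_W\le-1 .
\]
Otherwise let $j-1$ be the largest index with $z_{j-1}>3$, taking $j=1$ if there is none. Then $j\le J$, and $z_l<2$ for all $l\ge j$. Near the point, $\omega_j=1$ and the other weights vanish. There are three cases.
\begin{itemize}
\item If $\|\bm y-\bm c_j\|\le1/8$, then $\langle\bm u_j,\nabla_{\bm x}\Phi\rangle\le z_j-\phi'(z_j)\le-1$. This uses $\phi'\ge0$ for $z_j\le-1$, and $\phi'\ge3$ for $-1\le z_j<2$.
\item If $\|\bm y-\bm c_j\|>1/8$ and $\|\bm y\|<R_0$, then
\[
\nabla_{\bm y}\Phi=\Big(1-\frac{8\chi'(8\|\bm y-\bm c_j\|)\,\phi(z_j)}{\|\bm y-\bm c_j\|}\Big)(\bm y-\bm c_j).
\]
Its norm exceeds $1/8$, because $\chi'\le0\le\phi$.
\item If $\|\bm y\|\ge R_0$, then $\chi(8\|\bm y-\bm c_j\|)$ vanishes nearby. The Jacobian of $P$ has norm at most $1+2\|\chi'\|_\infty$, so $\|\nabla_{\bm y}\Phi\|\ge R_0-2(1+2\|\chi'\|_\infty)=1$.
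\end{itemize}
This proves claim 3. \qed

\subsubsection{Proof of Lemma \ref{le:info}}
Consider first the chain family. Let $\Phi^{(j)}_{i,\nu}$ be obtained from the formula for $\Phi_{i,\nu}$ by replacing $z_l$ with $0$ for all $l\ge j$ and deleting the term that contains $\chi(8\|\bm y-\bm c_j\|)$. The weights $\omega_l$ with $l>j$ then vanish. Hence
\begin{equation}\label{eq:affine}
\Phi^{(j)}_{i,\nu}(\bm x,\bm y)=\Gamma_0+\Gamma_1\langle\bm g_{j,i},P(\bm y)\rangle,
\end{equation}
where $\Gamma_0$ and $\Gamma_1$ depend only on the query and on the vectors $\bm u_l,\bm g_{l,i'}$ with $l<j$.

Call a query of stage $j$ \emph{blind} if both of the following hold:
\begin{enumerate}
\item[(a)] either $\|\bm x\|\ge2R$, or $z_l\le1$ for all $l\ge j$;
\item[(b)] $\|\bm y-\bm c_j\|\ge1/4$.
\end{enumerate}
At a blind query, $\Phi^{(j)}_{i,\nu}=\Phi_{i,\nu}$. In the \emph{ideal run}, every query of stage $j$ is answered by $\Phi^{(j)}_{i,\nu}$. By induction along the sequence, the ideal and real runs coincide if all queries of the ideal run are blind. Fix a query of stage $j$ in the ideal run. We bound the probability that it is not blind, without conditioning on regularity.

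\emph{Condition (a).} Condition on the seed, on $\bm u_1,\dots,\bm u_{j-1}$, and on all the Gaussian vectors. By \eqref{eq:affine}, this determines the query. Each $\bm u_l$ with $l\ge j$ remains uniform on the unit sphere of a subspace of dimension at least $m/2$. A uniform unit vector in dimension $m'$ has inner product at least $t\ge0$ with a fixed unit vector with probability at most $e^{-m't^2/2}$ \cite[Lemma 2.2]{ball}. So (a) fails with probability at most $Je^{-m/(16R^2)}$.

\emph{Condition (b).} Condition instead on the seed and on the vectors $\bm u_l,\bm g_{l,i}$ with $l<j$. This determines all earlier stages. Go through the view of the query in order, and reveal $\langle\bm g_{j,i},P(\bm y)\rangle$ for each member $(i,\nu,\bm x,\bm y)$. A view contains the views of its members. By \eqref{eq:affine}, each member is therefore determined by the values revealed before it, and so is the query itself.

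Conditioning a Gaussian vector on a linear measurement chosen from earlier observations leaves it Gaussian. By induction, the vectors $\bm g_{j,1},\dots,\bm g_{j,n}$ are conditionally independent Gaussians with covariances $\Pi_i/m$. Here $\Pi_i$ projects onto the orthogonal complement of the vectors measured against $\bm g_{j,i}$, and its rank is at least $m-\min\{k_i,m\}$. Thus $\bm c_j$ is conditionally Gaussian with covariance $\Sigma/m$, where
\[
\Sigma=\frac1n\sum_i\Pi_i\preceq\bm I,\qquad \operatorname{tr}\Sigma\ge m/4
\]
by \eqref{eq:budget}. Whatever its conditional mean, the Gaussian integral gives
\[
\E\,e^{-\frac m2\|\bm y-\bm c_j\|^2}\le\det(\bm I+\Sigma)^{-1/2}\le2^{-m/8},
\]
where we used $1+t\ge2^t$ on $[0,1]$. By Markov's inequality, (b) fails with probability at most $e^{m/32}2^{-m/8}\le e^{-m/20}$.

\emph{Conclusion.} By Gaussian concentration, a vector with law $\mathcal N(\bm 0,\bm I/m)$ has norm above $2$ with probability at most $e^{-m/2}$. The probability that the draw is not regular, or that some ideal query is not blind, is therefore at most
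\[
J(n+1)e^{-m/2}+Q\big(Je^{-m/(16C_R^2J)}+e^{-m/20}\big)\le\tfrac12 .
\]
Outside this event, the last real query is blind. It has $\|\bm x\|\ge2R$ or $z_J\le1$, so Lemma \ref{le:geo} gives $\|\nabla\Phi\|\ge1/8$.

For the quadratic family, the real answers already have the form \eqref{eq:affine}, with $P$ replaced by the identity. The bounds for (b) and for regularity show that, with probability at least $1/2$, the draw is regular and the last query has $\|\nabla\Phi\|=\|\bm y-\bm c_1\|\ge1/4$.

In both cases, averaging over the draw gives a fixed regular member with the stated property. \qed

\end{document}
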